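# Metrics vs. Markets: How to Recommend When Attention Pays for Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation serves a user and also pays a creator. Immorlica, Jagadeesan and Lucier showed that, as a result, ranking by engagement need not maximize engagement at equilibrium. We determine how much a platform can lose, and we give a policy that keeps the loss bounded. We compare policies that do not know the creators' costs with the best policy that does, for arbitrary content spaces, arbitrary user populations, and many creators.

First, we solve the worst-case problem of choosing a metric. Suppose that effort has diminishing returns, and that a piece's value varies by a factor of at most $\rho$ among the users who would consume it. Greedy ranking then attains a $1/(1+\sqrt\rho)$ fraction of the optimum. No other metric guarantees more, even if it is personalized or randomized.

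Second, we remove this barrier with an *attention market*, in which pieces earn credits for the value they create and spend them on exposure. It uses no money and no information beyond what greedy ranking uses. It attains $1/12$ of the optimum for every $\rho$. For arbitrary costs, it attains a $1-\delta$ fraction of the optimum at costs $4/\delta^2$ times higher. The latter guarantee extends to a platform that cannot distinguish quality from clickbait.

## 1 Introduction

Creators on content platforms work largely for exposure. A recommendation policy therefore determines which content is worth producing, in addition to which content is seen. Immorlica, Jagadeesan and Lucier (2024), henceforth IJL, studied this effect in a model where creators invest in quality and in gaming tricks, and users decline content they dislike. They compared three metrics and found instances in which engagement-based optimization loses on quality, on user welfare, and even on engagement.

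These comparisons do not tell a platform what to do. They do not bound the loss, and they leave open whether some other metric would avoid it. Nor can the platform simply compute the best policy, because that policy depends on production costs that it does not observe. This leads us to ask:

> *Without knowing the creators' costs, how close can a platform come to the best equilibrium outcome of any policy? Is choosing a better metric enough?*

We keep the game of IJL, including the users' outside option. We allow an arbitrary content space, and we let the *value* of a piece (its engagement, or any other objective) depend on the user. The *spread* $\rho$ bounds the ratio between the values of two users who would consume the same piece. Engagement in IJL has spread $1$. The summary below omits error terms that vanish as the number of creators grows.

- **The best metric.** Under diminishing returns, greedy ranking attains a $1/(1+\sqrt\rho)$ fraction of the optimum at every equilibrium (Theorem 1). For any metric, there are costs under which *every* Nash equilibrium is this bad (Theorem 2). This includes personalized scores, softmax and top-$k$ rules. Tuning the metric cannot improve the worst case, and the worst case is unbounded as $\rho$ grows.

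- **The attention market.** Our main positive result is a single anonymous policy that attains $1/12$ of the optimum under diminishing returns, for every $\rho$ (Theorem 4). With no assumption on costs, it attains a $1-2\beta$ fraction of the optimum at costs $(1/\beta-1)^2$ times higher, for any chosen $\beta<1/2$. The guarantee holds at every coarse correlated equilibrium, so it also covers creators who learn.

- **Unobserved gaming.** Suppose that the platform sees only engagement and who would consume each piece. The market can still target any nonnegative combination of quality, engagement and user welfare. It then competes with the best policy that has the same observations and also knows the costs (Theorem 7).

Together, these results show that a policy must allocate attention jointly across users to have a constant guarantee for all spreads. The cause is the outside option in IJL's model: without it, the barrier disappears (Proposition 3).

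### 1.1 Related Work

Our work relates to *creator competition* and to *incentive design with unknown costs*.

**Creator competition.** Ben-Porat and Tennenholtz (2018), Jagadeesan et al. (2023), Hron et al. (2023) and IJL analyze equilibria of particular recommendation rules. Yao et al. (2023a) bound the price of anarchy of top-$k$ recommendation without production costs, and observe that exposure rewards can do worse than engagement rewards. Yao et al. (2023b) prove that monotone reward rules lose a constant fraction of welfare, and design rewards under which welfare is a potential function. Their rewards are chosen separately from the recommendations. Here the recommendation is the only reward.

Other work optimizes the policy for a known environment (Mladenov et al., 2020; Golrezaei et al., 2026; Ohayon et al., 2026). In particular, Chen et al. (2026) show that the optimal Bayesian mechanism subsidizes creators with the attention of users who do not value their content. Our market finds such subsidies without a prior.

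**Incentive design with unknown costs.** Rewarding agents in proportion to their contributions is an established idea (Singer, 2010; Ghosh and McAfee, 2011; Bachrach et al., 2013). The closest work in aim is Anagnostides et al. (2026). They seek anonymous, cost-oblivious rules with near-optimal equilibria for dividing a monetary budget among contributors who choose whether to opt in. Attention differs from money in two ways. A piece can be paid only by the users who would consume it, and each payment displaces a recommendation that had value.

Our market is the program of Eisenberg and Gale (1959) with reserve prices. Nash-welfare objectives and auctions have been used to allocate exposure by Saito and Joachims (2022) and Lee and Sundaram (2026). Our analysis draws on smoothness arguments (Roughgarden, 2015) and on the analysis of proportional allocation (Johari and Tsitsiklis, 2004). To our knowledge, the exact bound for metrics and the constant guarantee in this setting are new.

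## 2 Model

There are $P\ge2$ creators and a set $\mathcal T$ of $N$ users, or equally likely user types. Each user has one unit of attention. For a nonnegative vector $x$, we write $|x|=\sum_t x_t$.

### 2.1 Audiences, Values, and Creator Costs

Each piece $w$ in a content space $\mathcal W$ has three attributes:

- an *audience* $A(w)\subseteq\mathcal T$, the users who would consume it;
- a *value* $v_w(t)\ge0$ for each user, equal to zero outside $A(w)$;
- a one-time *cost* $c(w)\ge0$.

Some piece has cost zero. The instance has *spread at most $\rho$* if $v_w(t)\le\rho\,v_w(t')$ for all $w$ and all $t,t'\in A(w)$.

Some results assume diminishing returns, in the sense that a fraction of the cost buys at least that fraction of the value.

**Definition 1.** An instance is *$\eta$-divisible* if for every $w$ and $\lambda\in[0,1]$ there is a piece $w'$ with
$$A(w')\supseteq A(w),\qquad c(w')\le\lambda c(w),\qquad v_{w'}\ge(\lambda-\eta)v_w .$$

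The slack $\eta\ge0$ accommodates finite content spaces.

### 2.2 Timing, Equilibria, and the Benchmark

**Stage 1:** The platform commits to a policy.

**Stage 2:** The creators simultaneously choose pieces, forming a landscape $\mathbf w=(w_1,\dots,w_P)$.

**Stage 3:** The policy shows piece $i$ to user $t$ with probability $x_{it}(\mathbf w)$. These *shares* satisfy $\sum_ix_{it}\le1$, and $x_{it}=0$ for $t\notin A(w_i)$.

Creator $i$ has *exposure* $|x_i(\mathbf w)|$ and payoff $|x_i(\mathbf w)|-c(w_i)$. The platform's objective is
$$\mathrm{Val}=\mathbb E\Big[\sum_i v_{w_i}\cdot x_i(\mathbf w)\Big].$$

A policy is *cost-oblivious* if it does not depend on $c$. It is *anonymous* if permuting the creators permutes their shares. *Greedy ranking* shows each user a highest-value piece among those they would consume, splitting ties equally.

**Benchmark.** Let $\mathrm{OPT}(c)$ be the supremum of $\mathrm{Val}$ over all policies and all of their mixed Nash equilibria. These policies may know $c$ and may treat creators differently. Let $\mathrm{OPT}(Kc)$ be the same quantity with all costs multiplied by $K$.

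**Equilibria.** Our guarantees hold at every *coarse correlated equilibrium* (CCE). This is a distribution over landscapes from which no creator gains by switching to a fixed piece. Every Nash equilibrium is a CCE, and both exist when $\mathcal W$ is finite. When $\mathcal W$ is infinite, we take all maps to be measurable.

### 2.3 Running examples

**Example 1** (IJL's linear model). A piece $w=(q,z)\in\mathbb R^2_{\ge0}$ has quality $q$ and gaming level $z$. A user of tolerance $t>0$ consumes it if $q-z/t+\alpha\ge0$. Its engagement is $q+z$. In our units its cost is $N(q+\gamma z)$, where $\gamma\in[0,1)$. With engagement as the value, the spread is $1$. If $\alpha\ge0$, the choice $w'=\lambda w$ shows that the instance is $0$-divisible.

**Example 2** (topics). A piece consists of a topic $k$ and an effort $e\ge0$. The topic fixes the audience and an interest level $a_k(t)$ for each member. The value is $e\,a_k(t)$, and the cost is convex in $e$ and zero at $e=0$. This instance is $0$-divisible. Its spread is large when a topic has both devoted fans and casual viewers.

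## 3 The best possible metric

We first bound the loss from greedy ranking. We then show that no metric has a better guarantee.

### 3.1 Performance of greedy ranking

**Theorem 1.** *In an $\eta$-divisible instance with spread at most $\rho$, every CCE of greedy ranking satisfies*
$$\mathrm{Val}\ \ge\ \Big(\frac1{1+\sqrt\rho}-\eta-\frac NP\Big)\mathrm{OPT}(c).$$

*Proof sketch.* Take a piece used by the optimal policy, together with the users who pay for it. A copy scaled down by $\lambda$ must be unprofitable at equilibrium. So, for every $\lambda$, at most about a $\lambda$ fraction of these users receive less than $\lambda$ times their value for the piece. The worst case is that the poorly served users are those who value it most. The full proof is in Appendix B.1. ∎

**Example 1 (continued).** For $\alpha\ge0$, engagement-based optimization attains a $1/2-N/P$ fraction of the engagement of any policy.

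The same argument limits the advantage of quality-based ranking found in Theorem 7 of IJL. Everyone consumes the piece $(q,0)$. By Lemma 8, under engagement-based optimization a random user therefore receives engagement below $q$ with probability at most $q+1/P$. Engagement per user is thus at least $1/2-1/P$. At IJL's symmetric equilibrium for quality-based ranking, it is $P/(2P-1)$. The advantage is less than $2/P$, however diverse the users are.

### 3.2 No metric does better

Greedy ranking fails because it gives a creator no extra reward for pleasing fans who are already won. A natural repair is to use a piece's value to some users to promote it to others. We rule out every such metric through one axiom, the regularity condition of stochastic choice (Block and Marschak, 1960).

**Definition 2.** A policy is *regular* if it is anonymous, is defined on landscapes of every size, and has the following property. For every user, adding a piece increases neither the share of any piece already present nor the probability that nothing is shown.

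Ranking the consumable pieces by any score $M(w,t)$ is regular, even if the score depends on the piece's entire audience and value profile. Random scores, softmax, score thresholds, top-$k$ rules with nonincreasing position weights, and mixtures of these are also regular.

**Theorem 2.** *Fix $\rho\ge1$, $K\ge1$ and $\eta,\delta>0$. There are a user set, a finite content space with spread at most $\rho$, and a number $P_0$ with the following property. For every $P\ge P_0$ and every regular policy, there is an $\eta$-divisible cost function $c$ such that every Nash equilibrium satisfies*
$$\mathrm{Val}\ \le\ \Big(\frac K{1+\sqrt\rho}+\delta\Big)\mathrm{OPT}(Kc).$$

With $K=1$, this matches Theorem 1. Larger $K$ shows that no constant cost advantage removes the barrier.

*Proof sketch.* We split most users into random communities of fans and casual viewers. Each community can support one valuable piece if all its members are shown that piece. The few remaining users form *pods*. For each community member, creators can freely make decoys of limited value that are consumed by that member and by a pod.

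A decoy has the same value profile as a real piece of the same effort, so the policy cannot favor the real piece on average. Yet the decoys add little value in total, because they all reuse the same pods. They take just enough attention to make every costly piece unprofitable. The full proof is in Appendix B.2. ∎

The construction uses a larger content space than Example 1, but it depends on IJL's outside option.

**Proposition 3.** *There is a regular, cost-oblivious policy with the following guarantee. In every $\eta$-divisible instance in which all users consume all pieces, every CCE satisfies $\mathrm{Val}\ge(1/32-\eta-N/P)\,\mathrm{OPT}(c)$.*

## 4 The attention market

### 4.1 Definition

The market credits the value created for each user only once, so reusing a pod earns nothing extra. Given a landscape, let $g_t=\max_i v_{w_i}(t)$. Let $G_i$ be the total value that piece $i$ would generate under greedy ranking. Then $\sum_iG_i=|g|$.

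**Definition 3.** The *attention market* with rate $\beta\in(0,1/2)$ gives piece $i$ the budget $B_i=\beta G_i$. It chooses purchases $y_{it}\ge0$ to maximize
$$\sum_{i:\,B_i>0}B_i\log|y_i|\ -\ \sum_t g_t\sum_i y_{it}. \tag{1}$$
The constraints are $\sum_iy_{it}\le1$, and $y_{it}=0$ unless $B_i>0$ and $t\in A(w_i)$. Among optimal solutions, it takes the one of least Euclidean norm. Piece $i$ receives the attention $y_i$, and all unsold attention is allocated by greedy ranking.

This is one concave program. It uses only the audiences and values of the pieces that were made, and the creators submit no bids.

Let $q_i=B_i/|y_i|$, with $q_i=0$ if $B_i=0$. Let the *price* $p_t$ be $g_t$ plus the multiplier of user $t$'s capacity constraint. The optimality conditions of (1) are:

- **(M1)** $p_t\ge g_t$, with equality if some of user $t$'s attention is unsold.
- **(M2)** $p_t\ge q_i$ for all $t\in A(w_i)$, with equality if $y_{it}>0$.

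Thus each piece spends its whole budget on the cheapest users in its audience, and always pays at least the value that it displaces.

Each user ends up with a piece that maximizes $\max(v_{w_i}(t),q_i)$. The market is therefore greedy ranking with a score floor for each piece, where the floors depend on the whole landscape. It is not regular, because a piece that is outbid on some users spends its budget on others.

### 4.2 Performance at equilibrium

**Theorem 4.** *Let $K=(1/\beta-1)^2$. For every content space and every cost function, every CCE of the attention market satisfies*
$$\mathrm{Val}\ \ge\ \Big(1-2\beta-\frac N{\beta P}\Big)\mathrm{OPT}(Kc).$$
*If the instance is $\eta$-divisible and $\beta=1/3$, then every CCE satisfies*
$$\mathrm{Val}\ \ge\ \Big(\frac1{12}-\eta-\frac NP\Big)\mathrm{OPT}(c).$$

*Proof sketch.* The realized value is at least $(1-\beta)|p|$, so it suffices to show that prices are high. Suppose that some piece is worth much more to a group of users than their price. A creator who switches to that piece earns a large budget.

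The main step shows that this budget buys a large amount of attention even after all the other pieces respond (Lemma 11). The reason is that a piece competing for the cheap users after the switch was already spending its whole budget on them before. At equilibrium the switch is unprofitable, so expected prices certify that no policy can do much better. The full proof is in Appendix C.1. ∎

For a platform, $\beta$ sets a trade-off. On any fixed landscape, the market gives up at most a $\beta$ fraction of the greedy value. In return, its equilibrium guarantee does not depend on the spread.

We do not know the best constant. The next result shows that it is at most $1/2$ for anonymous policies, and that the market must be thick.

**Proposition 5.**

*(a) For all $\eta,\delta>0$ there is an $\eta$-divisible instance in which every anonymous policy has a Nash equilibrium with $\mathrm{Val}\le\big(\frac P{2P-1}+\delta\big)\mathrm{OPT}(c)$.*

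*(b) An anonymous policy that knows neither $\mathcal W$ nor $c$ cannot guarantee more than $\frac PN\mathrm{OPT}(c)$ at all Nash equilibria, even when all costs are zero.*

### 4.3 Heterogeneous creators and general rewards

The guarantee survives three relaxations of the model.

1. A creator earns an observable reward $r_w(t)\in(0,1]$ from each user $t\in A(w)$ who is shown the piece, such as a click probability or a payment for watch time. The market then uses $\log(r_{w_i}\cdot y_i)$ in (1).
2. Creators have different cost functions. We require only that each piece $w$ can be made at cost at most $c(w)$ by at least $m$ of them.
3. The number of users may be large. We compare with $\mathrm{OPT}_s$, which is defined like $\mathrm{OPT}$ for a common cost function and the rewards $r$. It counts the value of a piece only if its creator expects a reward of at least $s>0$ from making it.

**Theorem 6.** *In this setting, with $K=(1+\beta)/\beta^2$, every CCE of the attention market satisfies*
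$$\mathrm{Val}\ \ge\ \Big(1-2\beta-\frac N{\beta sm}\Big)\mathrm{OPT}_s(Kc).$$

So the creators need only outnumber $N/s$, the number of pieces that the benchmark can fund. The proof is in Appendix C.3.

## 5 Unobserved gaming

So far the platform has observed its objective. We now return to the general model of IJL, where it cannot tell quality from gaming.

Pieces are pairs $w=(q,z)\in\mathbb R_{\ge0}^2$. We use the following assumptions from that model.

- Engagement $M\ge0$ and cost $c$ are continuously differentiable, with $c(0,0)=0$.
- The derivatives satisfy $\partial_qM,\partial_zM,\partial_qc>0$ and $\partial_zc/\partial_qc<\partial_zM/\partial_qM$.
- Utility $u(w,t)$ is continuous, increasing in $q$, and strictly decreasing to $-\infty$ in $z$.
- The audience is $A(w)=\{t:u(w,t)\ge0\}$.

A policy is *blind* if it sees only the *signal* $(M(w_i),A(w_i))$ of each piece. Fix an objective $f(w,t)$ that is a nonnegative combination of $q$, $M(w)$ and $u(w,t)$. Let $\mathrm{OPT}^{\rm blind}_f(c)$ be the benchmark for $f$ restricted to blind policies, which may still know $c$.

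For a piece $w$ with nonempty audience, let $\hat w$ be the piece with the same signal and the most gaming. The *certified value* of $w$ is $v_w(t)=f(\hat w,t)$ for $t\in A(w)$. It can be computed from the signal and the functions $u$ and $M$, without knowing $c$.

**Theorem 7.** *The attention market run on certified values is blind and cost-oblivious. With $K=(1/\beta-1)^2$, its expected objective $f$ at every CCE is at least*
$$\Big(1-2\beta-\frac N{\beta P}\Big)\mathrm{OPT}^{\rm blind}_f(Kc).$$

*Proof sketch.* Under any blind policy, creators produce each signal as cheaply as possible, which means with the most gaming. Assuming the worst about a piece therefore loses nothing against blind policies. The full proof is in Appendix D. ∎

## 6 Discussion

We asked how well a platform can recommend when it does not know what content costs to make. If a piece has the same value for all of its consumers, as engagement does in IJL, greedy ranking attains half of the optimum in a thick market with diminishing returns. No anonymous policy guarantees more. When values are personal, every metric can lose a factor of $1+\sqrt\rho$, while a market for attention loses only a constant.

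Several questions remain. The best constant for anonymous cost-oblivious policies lies between $1/12$ and $1/2$, and our bound of $1/12$ improves on that of greedy ranking only for $\rho>121$. Theorem 2 does not cover rules that favor particular creators by identity. Finally, we have assumed that audiences and values are estimated exactly. It would be useful to know how the market behaves when they must be learned.

## A Auxiliary definitions and lemmas

Unless stated otherwise, $\varepsilon=N/P$. In proving a lower bound on $\mathrm{Val}$, we may assume that $\mathrm{Val}$ is finite and that the claimed coefficient is positive.

Our guarantees use only the following property of equilibria.

**Lemma 8.** *At any CCE of any policy, every piece $w$ satisfies*
$$\frac1P\sum_i\mathbb E\,|x_i(w,\mathbf w_{-i})|\le c(w)+\varepsilon .$$

*Proof.* Creator $i$'s equilibrium payoff is at least $\mathbb E|x_i(w,\mathbf w_{-i})|-c(w)$. The equilibrium payoffs sum to at most $N$. ∎

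We bound the benchmark by prices. Call a pair $(w,x)$ *$c$-viable* if $x\in[0,1]^{\mathcal T}$ vanishes outside $A(w)$ and $|x|\ge\max(1,c(w))$.

**Lemma 9.** *Let $p\ge0$, $\kappa\ge0$ and $K\ge1$. Suppose that $p\cdot x\ge\kappa\,v_w\cdot x$ for every $Kc$-viable pair $(w,x)$. Then:*

*(a) $|p|\ge\kappa\,\mathrm{OPT}(Kc)$.*

*(b) If the instance is $\eta$-divisible, then $|p|\ge\kappa(1/K-\eta)\,\mathrm{OPT}(c)$.*

*Proof.* (a) Fix a policy and a Nash equilibrium under costs $Kc$. Let $x^{i,w}=\mathbb E\,x_i(w,\mathbf w_{-i})$. A free piece gives a nonnegative payoff, so $|x^{i,w}|\ge Kc(w)$ for almost every $w$ that creator $i$ plays.

If $x^{i,w}\ne0$, dividing it by its largest coordinate gives a $Kc$-viable pair. Hence $p\cdot x^{i,w}\ge\kappa\,v_w\cdot x^{i,w}$. Take expectations and sum over $i$. Each user's shares sum to at most $1$, so $|p|\ge\kappa\,\mathrm{Val}$.

(b) Let $(w,x)$ be $c$-viable, and take $w'$ from Definition 1 with $\lambda=1/K$. Then $(w',x)$ is $Kc$-viable, so $p\cdot x\ge\kappa(1/K-\eta)\,v_w\cdot x$. Now apply (a) with $K=1$. ∎

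Finally, we record how greedy values change under a deviation. Throughout, primes on $g,G,B,p,q$ refer to the landscape after the deviation.

**Lemma 10.** *Suppose that creator $i$ switches to $w$. Then for every $x\in[0,1]^{\mathcal T}$,*
$$G_i'\ge v_w\cdot x-g\cdot x\qquad\text{and}\qquad\sum_{k\ne i}(G_k'-G_k)^+\le G_i .$$

*Proof.* The new piece is the unique best piece wherever $v_w(t)>g_t$. So $G_i'\ge\sum_t(v_w(t)-g_t)^+$, which gives the first claim.

For the second claim, fix a user $t$ and make the switch in two steps. Deleting $w_i$ weakly raises each other piece's greedy value at $t$. Their total remains at most $g_t$, so their combined gain is at most what piece $i$ generated at $t$. Adding $w$ then weakly lowers each other piece's greedy value at $t$. Sum over $t$. ∎

## B Proofs for Section 3

Let $h=1/(1+\sqrt\rho)$, so that $\rho h^2=(1-h)^2$.

### B.1 Proof of Theorem 1

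Under greedy ranking, $\mathrm{Val}=\mathbb E|g|$. By Lemma 9(a), it suffices to show that
$$\mathbb E[g]\cdot x\ge(h-\eta-\varepsilon)\,v_w\cdot x$$
for every $c$-viable pair $(w,x)$ with $v_w\cdot x>0$. Rescale all values so that $v_w$ lies in $[1,\rho]$ on $A(w)$.

Draw a user $\tau$ with probabilities $x_t/|x|$, independently of the landscape. Define
$$U=v_w(\tau),\qquad \mu=\mathbb E U,\qquad Z=g_\tau/U+\eta+\varepsilon .$$

We claim that $\Pr[Z<z]\le z$ for all $z\in[0,1]$. This is clear for $z\le\eta+\varepsilon$. Otherwise, take $w'$ from Definition 1 with $\lambda=z-\varepsilon$. A creator who switches to $w'$ wins every $t\in A(w)$ with $g_t<(z-\eta-\varepsilon)v_w(t)$. By Lemma 8 and viability,
$$|x|\Pr[Z<z]\le\lambda c(w)+\varepsilon\le z|x| .$$

Since $1\le U\le\rho$, the claim gives $\mathbb E[U\,\mathbf 1\{Z\ge z\}]\ge\max(\mu-\rho z,\,1-z)$. Therefore
$$\mathbb E[UZ]\ge\int_0^h(\mu-\rho z)\,dz+\int_h^1(1-z)\,dz=h\mu-\frac{\rho h^2}2+\frac{(1-h)^2}2=h\mu .$$
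So $\mathbb E g_\tau\ge(h-\eta-\varepsilon)\mu$. Multiplying by $|x|$ finishes the proof. ∎

### B.2 Proof of Theorem 2

We use integers $n\ge2$, $L$ and $J$, chosen at the end. Let $\ell_0=\lceil1/\eta\rceil$.

**Users and content.** There are $n$ *roles* with $J+L$ users each, so $N=n(J+L)$. Put $a_r=\rho$ for roles $r\le hn$, and $a_r=1$ for the other roles. A *team* is a set containing one user of each role.

For each team $S$ and each *level* $\ell\in\{0,\dots,n\}$ there is a piece $(S,\ell)$. Its audience is $S$, and its value to the member of role $r$ is $a_r\ell/n$. The spread is at most $\rho$.

**Communities and decoys.** Fix a regular policy. Partition the users into $J+L$ teams by permuting each role independently and uniformly. Call the first $J$ teams *communities* and the last $L$ teams *pods*.

Let $t$ be a member of a community. The $L$ *decoy teams of $t$* are obtained from the pods by replacing the member who has $t$'s role with $t$. A decoy team contains exactly one community member, so it determines $t$ and is not a community.

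For a community $C$, a member $t\in C$ and a level $\ell\ge1$, consider the landscape consisting of $(C,\ell)$ and the level-$\ell$ pieces of the $L$ decoy teams of $t$. Let $\theta(t,\ell)$ be the share of $(C,\ell)$ at $t$ in this landscape.

Fix the community's index and the role of $t$, and condition on the permutation of that role. The $L+1$ pieces are then exchangeable. Since the policy is anonymous, $\mathbb E\,\theta(t,\ell)\le1/(L+1)$.

Call $C$ *good* if $\sum_{t\in C}\sum_{\ell=1}^n\theta(t,\ell)\le1/2$. By Markov's inequality, each community fails to be good with probability at most $2n^2/L$. Fix a partition in which at most $2n^2J/L$ communities fail.

**Costs.** Define $c$ as follows.

- Every piece of level at most $\ell_0$ is free.
- If $S$ is a decoy team of a user of role $r$, then $(S,\ell)$ is also free for $\ell\le r$.
- Every remaining piece $(S,\ell)$ costs $\ell$ if $S$ is a community, and $(n+1)\ell$ otherwise.

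These costs are $\eta$-divisible. For a free piece, take $w'=w$. A costly piece has level $\ell>1/\eta$, and we take the same team at level $\lfloor\lambda\ell\rfloor$.

Exposure never exceeds $n$. So in a Nash equilibrium, the only costly pieces that are made belong to communities.

**Good communities almost never receive costly pieces.** Fix a Nash equilibrium, a good community $C$ and a level $\ell>\ell_0$. Write $e=(C,\ell)$, and let $\nu$ be the expected number of creators who make $e$.

Let $t\in C$ have role $r\ge\ell$. The level-$\ell$ pieces $d_1,\dots,d_L$ of its decoy teams are free. Append them to the realized landscape $\mathbf w$. Regularity gives three facts about the shares at $t$ in the enlarged landscape.

1. No original piece gains share, and neither does the option of showing nothing. So the copies of $e$ together lose at most the total share of the appended pieces.
2. Each copy of $e$ has share at most $\theta(t,\ell)$, because the enlarged landscape contains $(e,d_1,\dots,d_L)$.
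3. For every creator $j$, the piece $d_l$ has share at most $x_{jt}(d_l,\mathbf w_{-j})$, because the enlarged landscape contains $(d_l,\mathbf w_{-j})$.

Hence, for every $j$,
$$\sum_{i:\,w_i=e}x_{it}(\mathbf w)\le\theta(t,\ell)\cdot\#\{i:w_i=e\}+\sum_{l=1}^Lx_{jt}(d_l,\mathbf w_{-j}).$$
Take expectations and average over $j$. By Lemma 8, the copies of $e$ have expected total share at most $\theta(t,\ell)\nu+L\varepsilon$ at $t$.

Each of the other $\ell-1$ members of $C$ contributes at most $\nu$. Every creator who makes $e$ must expect exposure at least $\ell$, which is its cost. Therefore
$$\ell\nu\le(\ell-1)\nu+\nu/2+nL\varepsilon ,$$
and so $\nu\le2nL\varepsilon$. By a union bound, the probability that any costly piece of any good community is made is at most $2n^2JL\varepsilon$.

**Comparison with the optimum.** Outside that event, a role-$r$ member of a good community can consume only free pieces. These have value at most $a_r\max(r,\ell_0)/n$ for that member. No user ever receives value above $\rho$. Thus
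$$\frac{\mathrm{Val}}{Jn}\le\frac1n\sum_{r=1}^n\frac{a_r\max(r,\ell_0)}n+\rho\Big(\frac{2n^2}L+\frac LJ+\frac{2nLN^2}P\Big). \tag{2}$$
As $n\to\infty$, the first term tends to $\rho h^2/2+(1-h^2)/2=h\sqrt\rho$.

Now suppose that costs are $Kc$. Consider the policy that shows creator $j\le J$ to the $j$th community $C_j$ if that creator makes $(C_j,\lfloor n/K\rfloor)$, and shows nothing else. This piece earns $n$ and costs at most $n$. So it is a Nash equilibrium for these creators to comply and for the rest to make free pieces. Hence
$$\frac{\mathrm{OPT}(Kc)}{Jn}\ge\frac{\lfloor n/K\rfloor}n\cdot\frac1n\sum_{r=1}^na_r . \tag{3}$$
As $n\to\infty$, the right side tends to $(\rho h+1-h)/K=\sqrt\rho/K$.

Choose $n$, then $L$, then $J$, and then $P_0\ge J$ sufficiently large. None of these choices depends on the policy. The ratio of the bounds in (2) and (3) is then at most $Kh+\delta$. ∎

### B.3 Proof of Proposition 3

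With probability $1/2$, the policy ranks greedily. Otherwise it shows piece $i$ with probability $G_i/|g|$, or a uniformly random piece if $|g|=0$. Adding a piece weakly lowers each existing $G_i$ and weakly raises $|g|$, so the policy is regular.

Put $p_t=g_t+|g|/N$. Then $\mathbb E|p|=2\,\mathbb E|g|\le4\,\mathrm{Val}$.

Let $(w,x)$ be $4c$-viable with $V=v_w\cdot x>0$, and let $Y=p\cdot x$. Suppose that creator $i$ switches to $w$. Then $|g'|\le G_i'+|g|$, and Lemma 10 gives $G_i'\ge V-Y$. If $V>Y$, the creator's exposure is at least
$$\frac N2\cdot\frac{G_i'}{G_i'+|g|}\ \ge\ \frac{|x|}2\cdot\frac{G_i'}{G_i'+|g||x|/N}\ \ge\ \frac{|x|}2\Big(1-\frac YV\Big).$$
The final bound also holds trivially if $V\le Y$.

Lemma 8 now gives $\mathbb EY\ge(1/2-2\varepsilon)V$. By Lemma 9(b),
$$4\,\mathrm{Val}\ge(1/2-2\varepsilon)(1/4-\eta)\,\mathrm{OPT}(c),$$
which implies the claim. ∎

## C Proofs for Section 4

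### C.1 Proof of Theorem 4

A piece with a positive budget has a nonempty audience. So (1) has an optimum, and there $|y_i|>0$ whenever $B_i>0$. The constraints are linear, so multipliers satisfying (M1) and (M2) exist.

By (M2), the sold attention has total price $\sum_iB_i=\beta|g|$. By (M1), the unsold attention generates value equal to its price. The realized value is therefore at least $|p|-\beta|g|$. Since $g\le p$,
$$\mathrm{Val}\ge(1-\beta)\,\mathbb E|p| . \tag{4}$$

The main lemma bounds the exposure of a deviating creator in terms of the prices *before* the deviation.

**Lemma 11.** *Suppose that creator $i$ switches to $w$ and obtains a budget $B_i'>0$. Let $x\in[0,1]^{\mathcal T}$ vanish outside $A(w)$, and put $Y=p\cdot x+B_i$. Then the creator's new exposure $E$ satisfies*
$$E\ge|x|\,\frac{B_i'}{B_i'+Y}.$$

*Proof.* Let $q=q_i'>0$, and define
$$D=\{t:\ p_t<q\le p_t'\}.$$
Let $I$ be the set of creators other than $i$ who buy attention in $D$ after the switch.

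Take $k\in I$, and let $t\in D$ be a user it buys after the switch. By (M2), $q_k'=p_t'\ge q$, so $p'\ge q$ on all of $A(w_k)$. Also $q_k\le p_t<q$. Every user that $k$ bought before the switch had price $q_k$ and lies in $A(w_k)$, and hence lies in $D$. So before the switch, the creators in $I$ spent their whole budgets in $D$. Together with Lemma 10, this gives
$$\sum_{k\in I}B_k'\le\sum_{k\in I}B_k+B_i\le\sum_{t\in D}p_t+B_i .$$
After the switch, these creators pay at least $q$ per unit. They therefore buy at most $\big(\sum_{t\in D}p_t+B_i\big)/q$ units.

All other attention in $D$ goes to creator $i$. Indeed, suppose that some attention of $t\in D$ is unsold after the switch. Then $g_t'=p_t'>p_t\ge g_t$, so $w$ is the unique best piece at $t$. Hence
$$E\ge\sum_{t\in D}\Big(1-\frac{p_t}q\Big)-\frac{B_i}q .$$

By (M2), $p'\ge q$ on $A(w)$, so every $t\in A(w)\setminus D$ has $p_t\ge q$. Thus $1-p_t/q$ is positive on $D$ and nonpositive on $A(w)\setminus D$. It follows that
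$$E\ge\sum_tx_t\Big(1-\frac{p_t}q\Big)-\frac{B_i}q=|x|-\frac Yq .$$

Finally, creator $i$ buys $B_i'/q$ units, so $1/q\le E/B_i'$. Substituting gives $E\ge|x|-YE/B_i'$, which is the claim. ∎

*Proof of Theorem 4.* For $y\ge0$, define
$$\psi(y)=\frac{\beta(1-y)^+}{\beta+(1-\beta)y}=\frac\beta{1-\beta}\Big(\frac1{\beta+(1-\beta)y}-1\Big)^+ .$$
This function is convex and nonincreasing. It is its own inverse on $[0,1]$, because there the equation $\lambda=\psi(y)$ reads $\beta\lambda+\beta y+(1-\beta)\lambda y=\beta$. At $1/K=\beta^2/(1-\beta)^2$,
$$\psi(1/K)=\frac{1-2\beta}{1-\beta},\qquad \frac{d\psi}{dy}(1/K)=-\frac{(1-\beta)^2}\beta .$$

Let $(w,x)$ be $Kc$-viable with $V=v_w\cdot x>0$. Suppose that creator $i$ switches to $w$, and let $Y=p\cdot x+B_i$. By Lemma 10 and $g\le p$, we have $B_i'\ge\beta(V-Y)$. If $V>Y$, Lemma 11 gives
$$E\ge|x|\,\psi(Y/V).$$
This is also true if $V\le Y$, since the right side is then zero.

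Let $\bar Y$ be the mean of $Y$ over the equilibrium landscape and a uniformly random $i$. Jensen's inequality, Lemma 8 and viability give
$$\psi(\bar Y/V)\le\frac{c(w)+\varepsilon}{|x|}\le\frac1K+\varepsilon .$$
It follows that $\bar Y/V\ge\psi(1/K+\varepsilon)$. This is trivial if $\bar Y/V$ or $1/K+\varepsilon$ is at least $1$, and otherwise we apply $\psi$ to both sides. By convexity,
$$\frac{\bar Y}V\ge\frac{1-2\beta}{1-\beta}-\varepsilon\,\frac{(1-\beta)^2}\beta . \tag{5}$$

Define prices
$$p_t^*=\frac{1-\beta}{1+\beta\varepsilon}\Big(\mathbb Ep_t+\frac{\beta\,\mathbb E|g|}P\Big).$$
By (4) and $g\le p$, we have $|p^*|\le\mathrm{Val}$. The mean of $B_i$ is $\beta\,\mathbb E|g|/P$, and $|x|\ge1$, so $p^*\cdot x\ge\frac{1-\beta}{1+\beta\varepsilon}\bar Y$. By (5),
$$\frac{p^*\cdot x}V\ge\frac{1-2\beta-\varepsilon(1-\beta)^3/\beta}{1+\beta\varepsilon}\ge1-2\beta-\frac\varepsilon\beta .$$
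The last step uses $a/(1+\beta\varepsilon)\ge a-\beta\varepsilon$ for $a\le1$, together with $(1-\beta)^3+\beta^2\le1$. Lemma 9(a) now gives the first claim.

For the second claim, $\beta=1/3$ gives $K=4$. Lemma 9(b) yields the coefficient
$$(1/3-3\varepsilon)(1/4-\eta)\ge1/12-\eta-\varepsilon .$$
This completes the proof. ∎

### C.2 Proof of Proposition 5

**(a)** There is one user, who consumes every piece $\ell\in\{0,\dots,n\}$. Piece $\ell$ has value $\ell/n$. It is free if $\ell\le\ell_0=\lceil1/\eta\rceil$, and it costs $\ell/n$ otherwise. This instance is $\eta$-divisible, and $\mathrm{OPT}(c)=1$.

An anonymous policy defines a finite symmetric game, which has a symmetric equilibrium (Nash, 1951). Let $X(w)$ be a creator's expected exposure from $w$ at this equilibrium. Each piece that is played covers its cost, so its value is at most $X(w)+\ell_0/n$. Hence $\mathrm{Val}\le P\,\mathbb E X^2+\ell_0/n$.

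We bound $\mathbb EX^2$ by the standard feasibility argument for interim allocations (Border, 1991). Let $Q$ be the quantile function of $X(w_i)$. By Cauchy–Schwarz,
$$P\,\mathbb EX^2=\mathbb E\sum_ix_i(\mathbf w)X(w_i)\le\mathbb E\max_iX(w_i)=\int_0^1Q(u)Pu^{P-1}\,du\le P\sqrt{\frac{\mathbb EX^2}{2P-1}} .$$
So $P\,\mathbb EX^2\le P/(2P-1)$. Take $n\ge\ell_0/\delta$.

**(b)** Suppose that the policy guarantees more than $P/N$. First let $\mathcal W$ consist of one free piece $a$ that has value $1$ for every user. Then $\mathrm{OPT}(c)=N$. So on the landscape $(a,\dots,a)$, the policy must give each creator exposure greater than $1$.

Now add a free piece that only one user consumes, with value $H$. Switching to it earns at most $1$, so $(a,\dots,a)$ is still a Nash equilibrium. Its value is at most $N$, while $\mathrm{OPT}(c)\ge H$. This is a contradiction for large $H$. ∎

### C.3 Proof of Theorem 6

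Let $\varepsilon=N/(sm)$. Call $(w,x)$ viable if $x\in[0,1]^{\mathcal T}$ vanishes outside $A(w)$ and $r_w\cdot x\ge\max(s,Kc(w))$. The proof of Lemma 9(a), without the rescaling step, applies to these pairs and $\mathrm{OPT}_s(Kc)$.

Now $q_i=B_i/(r_{w_i}\cdot y_i)$, and (M2) reads $p_t\ge q_i\,r_{w_i}(t)$, with equality if $y_{it}>0$. Each piece still spends exactly its budget, so (4) holds.

Fix a viable pair with $V=v_w\cdot x>0$. Let creator $i$ switch to $w$, and put $Y=p\cdot x+B_i$. Assume first that $V>Y$, so that $B_i'\ge\beta(V-Y)>0$. Let $D=\{t:p_t'>p_t\}$. We bound the new total price of $D$ in three parts.

- Suppose that $k\ne i$ buys attention in $D$ after the switch. Then $q_k'>q_k$, so every user it bought before also lies in $D$. By Lemma 10, such creators now spend at most $\sum_{t\in D}p_t+B_i$ in total.
- Creator $i$ spends $B_i'$.
- If $t\in D$ has unsold attention, then $g_t'=p_t'>g_t$, so $w$ is the unique best piece at $t$. Unsold attention in $D$ therefore has total price at most $G_i'=B_i'/\beta$.

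Adding these gives $\sum_t(p_t'-p_t)^+\le(1+1/\beta)B_i'+B_i$. Hence
$$q_i'\,(r_w\cdot x)\le p'\cdot x\le Y+(1+1/\beta)B_i' .$$
The creator's reward is at least
$$\frac{B_i'}{q_i'}\ge\frac{(r_w\cdot x)\,B_i'}{Y+(1+1/\beta)B_i'}\ge(r_w\cdot x)\,\frac\beta{1+\beta}\Big(1-\frac YV\Big).$$
The final bound also holds trivially if $V\le Y$.

Average over $m$ creators who can make $w$ at cost at most $c(w)$. As in Lemma 8, their mean reward from the switch is at most $c(w)+N/m\le(1/K+\varepsilon)\,r_w\cdot x$. So the mean $\bar Y$ satisfies
$$\frac{\bar Y}V\ge1-\beta-\varepsilon\,\frac{1+\beta}\beta .$$

Define $p^*$ as in Appendix C.1, with $sm$ in place of $P$. Again $|p^*|\le\mathrm{Val}$. The mean of $B_i$ is at most $\beta\,\mathbb E|g|/m$, and $|x|\ge s$. Therefore
$$\frac{p^*\cdot x}V\ge\frac{(1-\beta)^2-\varepsilon(1-\beta^2)/\beta}{1+\beta\varepsilon}\ge1-2\beta-\frac\varepsilon\beta .$$
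The theorem follows as in Lemma 9(a). ∎

## D Proofs for Section 5

We prove Theorem 7. We first check that $\hat w$ exists and compare it with $w$.

Both partial derivatives of $M$ are positive. So a level set of $M$ is the graph of a decreasing, continuously differentiable function $q(z)$ over an interval. As $z$ increases along this graph, quality falls and every user's utility falls. Cost strictly falls too, because its derivative along the graph is
$$\partial_zc-\partial_qc\cdot\frac{\partial_zM}{\partial_qM}<0 .$$

Let $w=(q,z)$ have a nonempty audience. Consider the points on its level set that have gaming at least $z$ and are consumed by every user in $A(w)$. This set is closed. It is bounded, because quality on it is at most $q$ and utility tends to $-\infty$ with gaming. No user outside $A(w)$ consumes any of its points. Its point with the most gaming is therefore $\hat w$. Consequently:

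1. $f(\hat w,t)\le f(w,t)$ for all $t\in A(w)$.
2. If $w\ne\hat w$, then $c(\hat w)<c(w)$.

Now fix a blind policy and a Nash equilibrium under costs $Kc$. Replacing $w$ by $\hat w$ does not change any share. By the second property, almost every piece that is played has an empty audience or satisfies $w=\hat w$. So the true objective equals the certified value at this equilibrium. It follows that $\mathrm{OPT}^{\rm blind}_f(Kc)$ is at most the benchmark $\mathrm{OPT}(Kc)$ for certified values.

Certified values depend only on signals, so the market that uses them is blind and cost-oblivious. By the first property, its true objective is at least its certified value. Applying Theorem 4 to certified values completes the proof. ∎
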